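# Layer-wise Learning Rates Beyond Two Steps: The Trainability Boundary of Linear Neural Networks Is Fractal for Almost Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of layer-wise learning rates $(\eta_1,\eta_2)$ at which gradient descent trains a two-layer linear network with scalar output. Sohl-Dickstein observed numerically that its boundary is fractal, with box dimension about $1.17$. We prove that the box dimension is at least $2-\log_3\frac{3+\sqrt5}{2}>1.123$ for every width and almost every dataset and initialization. No smallness assumption or regularization is needed. For zero or balanced initialization, we also prove that the Hausdorff dimension exceeds one. For a zero-initialized first layer there is a dichotomy: the boundary lies on an explicit conic if $X^\top y$ is an eigenvector of $X^\top X$, and it is fractal otherwise. The proof rests on a resonant periodic orbit whose obstruction to smoothness is an explicit sum of squares.

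## 1 Introduction

Pang et al. (2026) computed the test loss of linear networks after one and two gradient steps as a function of two layer-wise learning rates. They found that the best allocation changes between these steps. The larger goal of such work is to describe the learning-rate plane for a whole training run, and the first question there is which pairs train the network at all.

Experiments suggest a complicated answer. Sohl-Dickstein (2024) scanned this plane and found a fractal boundary between convergence and divergence, even for a linear network. Yet in the scalar problem, where the boundary is known exactly, it is smooth up to a null set (Liang and Montúfar, 2025).

We prove that the smooth case is the exception. Our contributions are:

- **Generic data.** For every width and almost every dataset and initialization, the boundary has lower box dimension greater than $1.123$ (Theorem 5.2). This covers Sohl-Dickstein's linear experiment with probability one.
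- **Hausdorff dimension.** For aligned initializations, including zero and balanced ones, the boundary has Hausdorff dimension greater than one (Theorem 5.3).
- **A dichotomy.** For a zero-initialized first layer, we determine exactly which datasets give a fractal boundary (Corollary 5.4).

## 2 Related Work

### 2.1 Learning Rates in Linear Networks

Du et al. (2018) and Wang et al. (2022) study how training balances layers. Zhang and Peyré (2026) prove global convergence of two-layer networks at small steps. Hayou (2026) proves learning-rate transfer across widths at a fixed horizon. Sakai and Imaizumi (2026) and Wen et al. (2026) treat growing horizons in simplified models. These works do not describe the boundary between convergence and divergence.

### 2.2 Fractal Boundaries

The closest work is Liang and Montúfar (2025). For the loss $(u^\top v-y)^2$, they find the exact critical step size and prove that the dynamics has entropy at least $\log3$. With $\ell_2$ regularization, they prove that the boundary in initialization space is self-similar, and they estimate its dimension numerically. Our function $g$ below is the defining function of their critical surface. The threshold $4/\lambda$ near which we work goes back to Lewkowycz et al. (2020).

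Several ideas come from dynamical systems. Grebogi et al. (1983) measure a boundary by the area of its uncertain points. McDonald et al. (1985) describe basin boundaries that are Weierstrass-type graphs. Kaplan et al. (1984) and Bedford (1989) compute box dimensions of such graphs. Przytycki and Urbański (1989) show that their Hausdorff dimension exceeds one by spreading a measure over heights. We follow these strategies but prove the estimates directly, since gradient descent is neither a skew product nor uniformly hyperbolic.

## 3 Preliminaries and Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\underline{\dim}_B$ for lower box dimension and $\dim_H$ for Hausdorff dimension. A superscript $+$ denotes the next iterate.

**Model.** The network is $x\mapsto x^\top Wa$, with $W\in\mathbb R^{p\times h}$ and $a\in\mathbb R^h$. The three-layer model $x^\top W_1W_2\mathbf a$ of Pang et al., whose readout $\mathbf a$ is frozen, reduces to it by setting $a=W_2\mathbf a$.

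**Dataset.** The data are $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the positive eigenvalues of $X^\top X/n$. In an eigenbasis, let $W_i\in\mathbb R^h$ be the rows of $W$ and $\beta$ the minimum-norm least-squares solution. Then

$$\mathcal L=\frac1{2n}|XWa-y|^2=\min\mathcal L+\frac12\sum_{i=1}^d\lambda_i(W_i\cdot a-\beta_i)^2 .$$

**Training procedure.** Starting from $(W^0,a^0)$, we iterate $W^+=W-\eta_1\nabla_W\mathcal L$ and $a^+=a-\eta_2\nabla_a\mathcal L$.

**Definition 3.1.** In the open quadrant $\eta_1,\eta_2>0$, let $\mathcal C$ be the interior of the set of rates for which the weights converge to a global minimizer. Let $\mathcal D$ be the interior of the set for which $\mathcal L\to\infty$. Put $\mathcal B=\overline{\mathcal C}\cap\overline{\mathcal D}$.

Taking interiors discards exceptional rates, such as those that land exactly on an unstable minimizer.

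**Assumption 3.2.** We have $\lambda_1>\lambda_2$, and $\beta_i\ne0$ for some $i\ge2$. Also $a^0\ne0$ and $W_1^0\cdot a^0\ne\beta_1$.

If $n,p\ge2$, this holds for almost every $(X,y,W^0,a^0)$.

**Definition 3.3.** The initialization is *aligned* if every row of $W^0$ is a multiple of $a^0$.

Examples are $W^0=0$, balanced initializations $W^{0\top}W^0=a^0a^{0\top}$, and every width-one initialization with $a^0\neq0$.

## 4 Overview of Main Results

**A chaotic circle.** We work near

$$\eta^*=\Big(\frac4{\lambda_1|a^0|^2},\,0\Big).$$

For such rates, training can approach a circle that separates bounded from unbounded runs. Each step triples the angle on this circle. It multiplies the distance from the circle by a factor whose geometric mean is $\frac{3+\sqrt5}2<3$.

**Roughness from the other directions.** The remaining eigendirections perturb the distance at every step. A perturbation at time $t$ leaves a feature of width $3^{-t}$ and height about $2.62^{-t}$ on the boundary. Such features produce a fractal unless they cancel.

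**No cancellation.** On one periodic orbit both factors equal $3$. The perturbations accumulate linearly there, and every eigendirection contributes with the same sign.

## 5 Main Results

### 5.1 Dynamics Near the Critical Circle

Rescaling the loss and the layers, and rotating the hidden space, only rescales the two learning-rate axes. We may therefore assume $\lambda_1=1$ and $a^0=e_1$. Set

$$A=\sqrt{\eta_1}\,a,\quad V_i=\sqrt{\eta_2}\,W_i,\quad Y=\sqrt{\eta_1\eta_2}\,\beta,\quad R_i=A\cdot V_i-Y_i .$$

Gradient descent becomes a polynomial map $F$ that does not involve the rates:

$$V_i^+=V_i-\lambda_iR_iA,\qquad A^+=A-\sum_i\lambda_iR_iV_i,\qquad Y^+=Y. \tag{1}$$

Define $g=4+Y_1R_1-|A|^2-|V_1|^2$ and $m=\sum_{i\ge2}\lambda_iR_iV_i$. Expanding (1) gives

$$\begin{aligned}g^+&=(1+Y_1R_1+R_1^2)\,g+(2A^+-Y_1V_1^+)\cdot m+|m|^2,\\ (A\pm V_1)^+&=(1\mp R_1)(A\pm V_1)-m.\end{aligned} \tag{2}$$

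Let $\alpha,w,u_i$ be the first coordinates of $A,V_1,V_i$ for $i\ge2$. Let $\psi$ be the polar angle of $(\alpha,w)$. The plane $\Pi$ on which all coordinates other than $\alpha,w$ vanish, including $Y$, is invariant. On it,

$$(\alpha,w)^+=\big(\alpha(1-w^2),\,w(1-\alpha^2)\big).$$

The circle $g=0$ in $\Pi$ is invariant, and there $\psi^+=-3\psi$.

Now write $u=\varepsilon v$, $Y=\varepsilon b$ and $g=\varepsilon^2G$. Scale the components of $A,V_i$ orthogonal to $e_1$ by $\varepsilon$ as well. By (1) and (2), the rescaled map is analytic in these variables and in $\varepsilon$. As $\varepsilon\to0$, its $(\psi,v,G)$-components converge, in $C^1$ on bounded sets and for any fixed number of steps, to the **limit dynamics**

$$\psi^+=-3\psi,\qquad v_i^+=(1-\lambda_i\alpha^2)v_i+\lambda_ib_i\alpha,\qquad G^+=\Lambda(\psi)G+E. \tag{3}$$

Here

$$\alpha=2\cos\psi,\qquad\Lambda=1+4\sin^22\psi,\qquad E=2\alpha^+\sum_{i\ge2}\lambda_i(\alpha v_i-b_i)v_i .$$

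The angle $\psi_*=\pi/8$ has period four, and $\Lambda=3$ along its orbit. Fix a small closed interval $I$ centered at $\psi_*$. Call an orbit of length $T\in4\mathbb N$ *resonant* if $\psi_T\in I$ and $\psi_0=\psi_*+3^{-T}(\psi_T-\psi_*)$.

**Proposition 5.1.** *Fix $C_*$, and let $|b|,|v^\flat|\le C_*$ and $T\in4\mathbb N$. There is a number $G^\flat$ such that every resonant orbit of (3) with $|v_0-v^\flat|\le C_*3^{-T}$ satisfies*

$$3^T(G_0-G^\flat)=c\,G_T+J(b)\,T\,(\psi_T-\psi_*)+O(1),$$

*where*

$$J(b)=\frac{32\sqrt2}{3}\sum_{i\ge2}\frac{\lambda_i^2(1+\lambda_i)^2\,b_i^2}{(1-\lambda_i)^2\,\big(4+(1-\lambda_i)^2\big)} .$$

*The factor $c$ lies between two positive constants. These constants and the $O(1)$ bound do not depend on $T$ or $G_T$.*

The proof is in Appendix B.1. Assumption 3.2 gives $J(\beta)>0$.

### 5.2 Arbitrary Initialization

Put $\chi=\log\frac{3+\sqrt5}2$ and $D_*=2-\chi/\log3=1.1239\ldots$

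**Theorem 5.2.** *Suppose Assumption 3.2 holds. Let $U$ be a bounded neighborhood of $\eta^*$, and let $D<D_*$. For all sufficiently small $\delta$,*

$$\operatorname{area}\{\eta\in\mathcal C\cap U:\operatorname{dist}(\eta,\mathcal D)\le\delta\}\ \ge\ \delta^{\,2-D}. \tag{4}$$

*Consequently, every set $\mathcal T$ that contains $\mathcal C$ and is disjoint from $\mathcal D$ satisfies $\underline{\dim}_B(\partial\mathcal T\cap U)\ge D_*$.*

The conclusion is thus the same whether "trainable" means bounded, convergent, or convergent to a global minimizer. In particular, no finite Boolean combination of polynomial inequalities in $(\eta_1,\eta_2)$ characterizes trainability.

### 5.3 Aligned Initialization

**Theorem 5.3.** *Suppose in addition that the initialization is aligned. Then $\dim_H(\mathcal B\cap U)>1$. Moreover, for each $D<D_*$, (4) holds with $U$ replaced by a fixed compact subset of $U$ in the open quadrant.*

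**Corollary 5.4.** *Let $W^0=0$, $a^0\ne0$ and $X^\top y\ne0$, with any width and any data.*

1. *If $X^\top y$ is an eigenvector of $X^\top X/n$ with eigenvalue $\lambda$, then $\mathcal B$ lies on the conic $\lambda|a^0|^2\eta_1+\lambda^2|\beta|^2\eta_1\eta_2=4$.*
2. *Otherwise, $\dim_H\mathcal B>1$.*

The first case is the scalar problem of Liang and Montúfar (2025) in learning-rate coordinates. The two theorems and the corollary are proved in Appendix D.

## 6 Discussion

**Comparison with experiments.** Sohl-Dickstein's linear network has Gaussian data and weights, with $n=p=h=16$. It satisfies Assumption 3.2 almost surely. His estimate $1.17$ is consistent with our lower bound $1.123$.

**The effect of whitening.** With whitened inputs and $W^0=0$, the first case of Corollary 5.4 always applies. When $d\ge2$, an arbitrarily small generic change of the covariance leads to the second case. A threshold formula derived for whitened data can therefore have no counterpart for nearby datasets.

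**Nonlinear examples.** Let the activation be differentiable with $\sigma(z)-\sigma(-z)=z$, as GELU, SiLU and softplus are. Suppose the dataset is invariant under $(x,y)\mapsto(-x,-y)$, and the neurons start in pairs $(w,a),(-w,-a)$, as in Balduzzi et al. (2017). Averaging over $\pm x$ shows that each gradient is half the gradient of the corresponding linear network. The pairing is preserved, so our results apply with both rates halved, where convergence means convergence to the best linear fit.

## 7 Conclusion

After finitely many steps, the loss of a linear network is a polynomial in its layer-wise learning rates. Over a whole training run, the boundary of the usable rates is fractal for almost every dataset. Two distinct covariance eigenvalues that both carry signal are enough to cause this.

# Appendix

## A Limitations

The results concern full-batch training of two layers with scalar output. We do not claim that $D_*$ is sharp, and the excess of the Hausdorff dimension over one is not explicit.

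For non-aligned initializations, some neutral variables are controlled only for a finite time. The proof then obtains (4) from rates with $\eta_2\ge(\log1/\delta)^{-4}$, which approach the axis as $\delta\to0$. Whether Theorem 5.3 holds for these initializations remains open.

## B The Limit Dynamics

Constants $C,c>0$ may depend on the data, the initialization and $U$. Dependence on the loop length $N$ introduced below is shown by a subscript.

Along the period of $\psi_*$, we have $\prod\Lambda=81$ and

$$\prod(1-\lambda_i\alpha^2)=\big(2(1-\lambda_i)^2-1\big)^2<1\qquad(i\ge2).$$

We choose $I\subset(0,\pi/4)$ so small that, on every resonant orbit of length four, the first product exceeds $8$ and the second has modulus below $1$.

### B.1 The Resonance

**Proof of Proposition 5.1.** The directions $i\ge2$ contribute additively to $E$, so we compute one and omit its index. With $s=2\cos2\psi$ and $x=\alpha v$, system (3) becomes

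$$s^+=s^3-3s,\qquad x^+=(s-1)\big(x-\lambda(s+2)(x-b)\big),$$

$$\Lambda=5-s^2,\qquad E=2\lambda(s-1)x(x-b).$$

On the orbit of $\psi_*$, we have $s^2=2$, $s^+=-s$ and $ds^+/ds=3$. Put $\nu=1-\lambda$ and $q=\lambda b/\nu^2$. Substitution gives the periodic solution

$$x_*(s)=-q(\nu+s),\qquad G_*(s)=-q^2(1-3\lambda^2+\lambda^2s).$$

Along it,

$$\lambda(x_*-b)=-q(\nu+\lambda s),\qquad\partial_xx^+=\nu s-1,\qquad\partial_sx^+=q(4\lambda+\nu s).$$

The equation $3\dot x_*(-s)=(\nu s-1)\dot x_*(s)+q(4\lambda+\nu s)$ for the periodic slope has the solution

$$\dot x_*(s)=q\,\frac{6\lambda-1-\lambda^2-2(1-\lambda^2)s}{4+\nu^2}.$$

The forcing term in the linearized $G$-equation is $\Theta(s)=-2sG_*+\partial_sE+\dot x_*\partial_xE$. Averaging its three terms over $s=\pm\sqrt2$ gives

$$\bar\Theta=q^2\Big[4\lambda^2+2(1+\lambda^2)+\frac{2(5\lambda^4+6\lambda^3-32\lambda^2+2\lambda+3)}{4+\nu^2}\Big]=\frac{16q^2(1-\lambda^2)^2}{4+\nu^2}.$$

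From now on, $G_*$, $\Theta$ and $\bar\Theta$ denote the sums over $i\ge2$.

Take the reference orbit with $\psi_0=\psi_*$, $v_0=v^\flat$ and final height $0$. Let $G^\flat$ be its initial height. Write $e_t=\theta^t+3^{t-T}$, with $\theta<1$ sufficiently close to $1$. The two-step multiplier of $x$ is $1-2\nu^2\in(-1,1)$, and $G$ contracts backward by $1/3$. Hence the reference orbit has $x_t=x_*+O(\theta^t)$ and $G_t=G_*+O(e_t)$.

Let $\Delta$ denote the given orbit minus the reference orbit, and put $c_1=-2\sqrt2(\psi_T-\psi_*)$. Then

$$\Delta s_t=3^{t-T}\big(c_1+O(3^{t-T})\big).$$

Both $x$-orbits are bounded, by the choice of $I$, and $|\nu s-1|\le1+\sqrt2<3$. The $x$-equation therefore gives $\Delta x_t=O(3^{t-T})$. Linearizing it then gives $\Delta x_t=3^{t-T}(c_1\dot x_*+O(e_t))$. Thus

$$\Delta G_{t+1}=\Lambda(\psi_t)\Delta G_t+3^{t-T}\big(c_1\Theta((-1)^t\sqrt2)+O(e_t)\big).$$

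The numbers $\pi_t=3^{-t}\prod_{j<t}\Lambda(\psi_j)$ equal $1+O(3^{t-T})$ and are bounded away from zero. Divide the last equation by $3^{t+1}\pi_{t+1}$ and sum over $t<T$. Since $\sum_te_t=O(1)$, we obtain

$$3^T\Delta G_0=G_T/\pi_T-c_1\bar\Theta T/3+O(1).$$

This is the claim, with $J=2\sqrt2\,\bar\Theta/3$. ∎

### B.2 Good Loops

By Jensen's formula, the circle average of $\log|r-2\cos\psi|$ is $0$ for $|r|\le2$, and $\log\frac{r+\sqrt{r^2-4}}2$ for $r\ge2$. Since $\Lambda=3-2\cos4\psi$, the average of $\log\Lambda$ is $\chi$.

For $i\ge2$, the average of $\log|1-\lambda_i\alpha^2|$ is negative. It equals $\log\lambda_i$ when $\lambda_i\ge1/4$, and otherwise the integrand is negative almost everywhere. Choose positive Lipschitz functions $\mu_i\ge|1-\lambda_i\alpha^2|$ with $\int\log\mu_i<0$. Choose $\vartheta<1$ with $|1-\lambda_i\alpha^2|\le3\vartheta$ for all $i\ge2$.

Along an angle orbit, define $\Lambda_{j,t}=\prod_{j\le l<t}\Lambda(\psi_l)$ and

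$$H_t=\sum_{i\ge2}\sum_{j=0}^t\prod_{j\le l<t}\mu_i(\psi_l),\qquad\bar H_t=\sum_{j=0}^t\vartheta^{t-j}H_j,$$

$$Z_t=\sum_{j=0}^t3^{j-t}\Lambda_{j,t}\sum_{l=j}^t\bar H_l^2,\qquad Z^+=\sup_{t\ge0}\frac{2^tH_t^2}{\Lambda_{0,t}}.$$

Consider a curve of orbits of (3) with fixed bounded $b$. A dot denotes the derivative with respect to the current angle. Iterating (3) and its derivative gives

$$\begin{aligned}|v_t|&\le|v_0|\max_i\prod_{l<t}\mu_i(\psi_l)+CH_t,\\ |\dot v_t|&\le\vartheta^t|\dot v_0|+C(1+|v_0|)\bar H_t,\\ |\dot G_t|&\le3^{-t}\Lambda_{0,t}|\dot G_0|+C(1+|v_0|+|\dot v_0|)^2(1+|G_t|)Z_t .\end{aligned} \tag{5}$$

The last line uses $|G_j|\le|G_t|+\sum_{j\le l<t}|E_l|$, which holds because $\Lambda\ge1$. We also have

$$\frac{G_t}{\Lambda_{0,t}}=G_0+\sum_{j<t}\frac{E_j}{\Lambda_{0,j+1}},\qquad|E_j|\le C(1+|v_0|)^2H_j^2. \tag{6}$$

Extend the angle process, with its uniform invariant law, to negative times. Let the sums over $j$ in $H_t,\bar H_t,Z_t$ start at $-\infty$. By the ergodic theorem, the extended $H_t$ and $\bar H_t$ are almost surely finite and of size $e^{o(|t|)}$. Since $2<e^\chi<3$, two facts follow:

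- $Z^+$ is finite almost everywhere.
- $Z_t$ is dominated by a finite stationary process.

Hence the laws of $Z_t$ are tight. Also, for some $C$, almost every angle has infinitely many times $t\in4\mathbb N$ with $\psi_t\in I$ and $Z_t\le C$.

A *loop* of length $N\in4\mathbb N$ is an inverse branch of $\psi\mapsto3^N\psi$ that sends $I$ into its interior. Its image is its *interval*. The loop of length four that fixes $\psi_*$ is the *resonant loop*.

Fix a small $\gamma>0$ with $e^{\chi+\gamma}<2.7$, and put $\Lambda^+=e^{N(\chi+\gamma)}$.

**Lemma B.1.** *There are $c_0,C>0$ such that, for all large $N\in4\mathbb N$, there is a set $\mathcal A$ of at least $c_03^N$ loops of length $N$ on whose intervals*

$$Z_N\le C,\qquad H_t^2\le C2^{-t}\Lambda_{0,t}\ \ (t\le N),$$

$$\max_i\prod_{l<N}\mu_i(\psi_l)\le\tfrac12,\qquad8\le\Lambda_{0,N}\le\Lambda^+/4 .$$

**Proof of Lemma B.1.** Consider the angles in the middle half of $I$ with $\psi_N\in I$. Their measure is bounded below as $N\to\infty$. By tightness and the ergodic theorem, at least half of them satisfy

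$$Z_N,\,Z^+\le C,\qquad\max_i\prod_{l<N}\mu_i\le1/N,\qquad|\log\Lambda_{0,N}-N\chi|\le\gamma N/2 .$$

Take the loops whose intervals contain such an angle. Each interval has length $3^{-N}|I|$, which gives the count. On one interval, the angles at time $l$ differ by at most $3^{l-N}|I|$. Since $\log\Lambda$ and $\log\mu_i$ are Lipschitz, every product involved varies by a bounded factor there. ∎

### B.3 Tempered Points

Call a point $(\psi,v,G)$ *tempered* if $G_t/\Lambda_{0,t}\to0$. This property is preserved by (3). By (6), a tempered point satisfies

$$|G|\le C(1+|v|)^2Z^+(\psi). \tag{7}$$

**Lemma B.2.** *Suppose $J(b)>0$. On any Lipschitz curve $\psi\mapsto(\psi,v(\psi),G(\psi))$ over $I$, the tempered angles have measure zero.*

**Proof of Lemma B.2.** Suppose not. Choose a density point in the interior of $I$ that has infinitely many times $t\in4\mathbb N$ with $\psi_t\in I$ and $Z_t\le C$. At each such time, a short piece of the curve through this point maps onto a curve over $I$. The tempered proportion of these image curves tends to one.

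By (5) and the distortion bound in Lemma B.1, the image curves satisfy $|v|,|\dot v|\le C$ and $|\dot G|\le C(1+|G|)$. By (7), each late curve has a point with $|G|\le C$. Gronwall's inequality shows that the curves are uniformly Lipschitz.

Fix $T\in4\mathbb N$. On a sufficiently late curve, at least three quarters of the resonant orbits of length $T$ are tempered. Choose $C$ so that $Z^+\le C$ on three quarters of $I$. We then find two tempered resonant orbits whose final angles lie in this set and differ by at least $|I|/4$.

Both orbits have $|G_T|\le C$ by (7), and their initial heights differ by $O(3^{-T})$. Apply Proposition 5.1 to both and subtract. This gives $J(b)T|I|/4\le C$, with $C$ independent of $T$, a contradiction. ∎

## C From the Limit Dynamics to Gradient Descent

### C.1 Convergence and Divergence

Let $\mathbf C$ be the interior of the set of states whose $F$-orbit converges with $R\to0$. Let $\mathbf D$ be the interior of the set where $|R|\to\infty$. The preimage of each set is contained in it.

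**Lemma C.1.** *Every state with $A=V_1$, $|A|^2>2$, $Y=0$ and $V_i=0$ for $i\ge2$ lies in $\mathbf D$. Every point of the critical circle lies in the closure of $\mathbf C\cap\Pi$.*

**Proof of Lemma C.1.** Let $V$ have columns $V_i$, and put $\Sigma=\operatorname{diag}(\lambda_i)$. From (1),

$$R^+=R-(|A|^2+V^\top V)\Sigma R+\big((R+Y)^\top\Sigma R\big)\Sigma R. \tag{8}$$

Put $P=1+|A|^2+\|V\|_F^2$, so that $P^+\le(1+|R|)^2P$. On the open set where $|Y|<1$ and $|R|^2>CP$, with $C$ large, (8) gives $|R^+|\ge\lambda_d^2|R|^3/2$. This set is therefore invariant and lies in $\mathbf D$. The states in the first claim obey $A^+=(1-|A|^2)A$, so they eventually enter it.

Near a point $(\alpha,0)\in\Pi$ with $0<\alpha^2<2$, (8) contracts $R$ by a fixed factor. Each step has length $O(|R|)$. Hence these points lie in $\mathbf C$.

On $\Pi$, with $r=\alpha w$, we have

$$(\alpha^2-w^2)^+=(1-r^2)(\alpha^2-w^2),\qquad g^+=(1+r^2)g .$$

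Take $(z,z)$ with $z$ just below $\sqrt2$, such that its orbit avoids $z=\pm1$. This orbit tends to the origin. Nearby points on one side of the diagonal therefore reach the region where $\alpha^2>w^2$ and $\alpha^2+w^2<1$.

From then on $|r|\le1/2$, and $\sum r_t^2<\infty$ because $g\le4$. So $w\to0$, and $\alpha^2$ has a limit in $(0,1)$. Thus $(\sqrt2,\sqrt2)$ lies in the closure of $\mathbf C\cap\Pi$. Its preimages are dense in the circle, along which $F|_\Pi$ is a local diffeomorphism. This proves the second claim. ∎

### C.2 Sheets

Fix $N$ and $\mathcal A$. From now on, "loop" means a member of $\mathcal A$ or the resonant loop. With $\perp$ denoting the component orthogonal to $e_1$, put

$$\zeta=\Big(\frac{(A+V_1)^\perp}{\alpha+w},\ \frac{(A-V_1)^\perp}{\alpha-w},\ V_2^\perp,\dots,V_d^\perp\Big).$$

Then $\xi=(\psi,g)$ and $z=(u,Y,\zeta)$ are analytic coordinates near the arc $I$, and $\Pi=\{z=0\}$. A *sheet* is a $C^1$ graph $z=\Phi(\xi)$ over $\Omega=I\times[-\rho,\rho]$.

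**Lemma C.2.** *There are $\rho>0$, $\theta<1$ and norms on $\xi$ and $z$, depending on $N$, with the following property. Let $\|\Phi\|_{C^1}$ be sufficiently small, and let $\omega$ be a loop of length $N_\omega$. There are a sheet $\Phi'$ and an embedding $\varphi_\omega:\Omega\to\Omega$, with $\|D\varphi_\omega\|\le1/4$, such that $F^{N_\omega}$ sends the point of $\Phi$ over $\varphi_\omega(\xi)$ to the point of $\Phi'$ over $\xi$. At corresponding points,*

$$|u'|\le\theta\|z\|,\quad Y'=Y,\quad|\zeta'|\le(1+C_N\|z\|)|\zeta|,\quad\|D\Phi'\|\le\tfrac12\|D\Phi\|+C_N\|z\|. \tag{9}$$

*As $\|\Phi\|_{C^1}\to0$, the map $\varphi_\omega$ tends in $C^1$ to the inverse branch on $\Pi$ that extends $\omega$.*

**Proof of Lemma C.2.** On the circle, the Jacobian of $F^{N_\omega}|_\Pi$ is triangular. Its diagonal entries are $3^{N_\omega}$ and $\Lambda_{0,N_\omega}\ge8$. Give $g$ a large weight in the norm, and take $\rho$ small. The planar inverse branch then maps $\Omega$ into its interior, with derivative norm below $1/5$.

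By (1) and (2), the linearized step at $\Pi$ multiplies $(A\pm V_1)^\perp$ by the same factor as $\alpha\pm w$. It fixes $V_i^\perp$ for $i\ge2$. Hence

$$z'=\big(M(\xi)u+B(\xi)Y,\ Y,\ \zeta\big)+O_N(|z|^2),$$

where $M=\operatorname{diag}\prod_t(1-\lambda_i\alpha_t^2)$ has norm below one. The subspace $\zeta=0$ is invariant, so the error in $\zeta'$ is $O_N(|z||\zeta|)$.

On a small sheet, the $\xi$-component of the map is $C^1$-close to the planar map. It therefore has a nearby inverse branch $\varphi_\omega$, which defines $\Phi'$. Take $\|z\|=\max(|u|,C'|Y|,|\zeta|)$ with $C'$ large. The displayed expansion and the chain rule give (9). ∎

Below, $o(1)$ refers to $k\to\infty$ with $N$ fixed, uniformly over sheets.

**Lemma C.3.** *For every large even $k$, there are $\varepsilon\in[c_N3.1^{-k},\,2.9^{-k}]$, a base sheet, and an embedding $\iota$ of $\Omega$ into the positive rates in $U$, such that:*

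1. *Training with rates $\iota(\xi)$ passes through the point of the base sheet over $\xi$. These rates have $\eta_2=(1+o(1))\varepsilon^2$.*
2. *The map $\iota$ is $C_N$-Lipschitz, and its Jacobian has modulus at least $e^{-C_Nk^2}$.*
3. *Every sheet obtained from the base by at most $2^{k+1}$ loops has $\|\Phi\|_{C^1}\le C_N\varepsilon$. On it, $Y/\varepsilon$ is within $o(1)$ in $C^1$ of a constant $b=\sigma\beta$ with $\sigma\in[1,3]$.*

*For aligned initializations, item 3 holds for any number of loops.*

We call the sheets in item 3 *admissible*.

**Proof of Lemma C.3.** *Reaching the circle.* Parametrize the rates by

$$\sqrt{\eta_1}=\sigma,\qquad\sqrt{\eta_2}=\tau M^{-k},\qquad M=\sigma^2-1 .$$

Let $(\sigma,\tau)$ range over a small complex polydisc about $(2,0)$, with dot products extended bilinearly. We may assume $2.9\le|M|\le3.1$, and $\max(1,|1-\lambda_i\sigma^2|)\le\vartheta'|M|$ for $i\ge2$ and some $\vartheta'<1$. Put $\epsilon_t=|\tau||M|^{t-k}$.

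Suppose $\max_i|V_{i,j}|\le C_1\epsilon_j$ for $j\le t<k$. Then $|A_t-\sigma e_1|\le CC_1^2\epsilon_t^2$. Since $V_i^+=(\mathrm{Id}-\lambda_iAA^\top)V_i+\lambda_iY_iA$, we get

$$\frac{|V_{i,t+1}|}{\epsilon_{t+1}}\le\vartheta_i\,(1+CC_1^2\epsilon_t^2)\frac{|V_{i,t}|}{\epsilon_t}+C|M|^{-t},$$

with $\vartheta_1=1$ and $\vartheta_i=\vartheta'$ otherwise. Taking $C_1$ large and then the $\tau$-radius small closes the induction. It also gives $V_{i,k}=O(e^{-ck})$ for $i\ge2$.

The orthogonal components grow by at most $1+C\epsilon_t$ per step, so they remain $O(|\sqrt{\eta_2}|)$. Finally,

$$(w-Y_1/\sigma)^+=-M(w-Y_1/\sigma)+O(\epsilon_t^3).$$

With $r_0=W_1^0\cdot e_1-\beta_1\ne0$, it follows that

$$\alpha_k=\sigma+O(|\tau|^2),\qquad w_k=r_0\tau+O\big(|\tau|^3+|\tau||M|^{-k}\big).$$

By Cauchy's estimates, $(\sigma,\tau)\mapsto(\alpha_k,w_k)$ has derivative close to $\operatorname{diag}(1,r_0)$ on a small fixed real rectangle. The image of the part $\tau>0$ contains a fixed half-disc at $(2,0)$. Over this half-disc, the states at time $k$ form a graph of $C^1$ norm $O(e^{-ck})$.

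The open half-disc contains a preimage of $\psi_*$ on the circle. The resonant loop contracts $\Omega$ to $(\psi_*,0)$. Hence an inverse branch of a fixed iterate of $F|_\Pi$ maps $\Omega$ into the half-disc. Applying this iterate to the graph gives a sheet of $C^1$ norm $O_N(e^{-ck})$. On it, $\tau\ge c_N$ and $|Y|+|\zeta|\le C_N\sqrt{\eta_2}$.

*Flattening the sheet.* Apply the resonant loop $3k^2$ times, as (9) permits, and call the result the base sheet. After the first $k^2$ loops, the remaining parameters $(\sigma,\tau)$ have variation and $\xi$-derivative $O_N(4^{-k^2})$. Let $\varepsilon$ be one of the remaining values of $\sqrt{\eta_2}$.

By (9), $\|z\|\le C_N\varepsilon$ from then on. After another $k^2$ loops, also $\|D\Phi\|\le C_N\varepsilon$. Since $2^k\varepsilon\to0$, these bounds persist for $2^{k+1}$ loops after the base sheet. In the aligned case $\zeta=0$, so $\|z\|$ never increases and the bounds persist forever.

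The map $\iota$ is the composition of the inverse branches with the parametrization of the rates. The chain rule gives item 2. ∎

### C.3 Steep Pairs

On admissible sheets we use the coordinates $(\psi,G)$ and write $\Omega_L=I\times\{|G|\le L\}$. Given $S$, call two distinct points a *steep* pair if $|\Delta G|\ge S|\Delta\psi|$.

**Lemma C.4.** *There are $L,S\ge1$, independent of $N$, such that the following holds for large $k$. On every admissible sheet, $|v|,|\partial_\psi v|\le S$ on $\Omega_L$, and $\varphi_\omega(\Omega_L)\subset\Omega_L$.*

*For $\omega\in\mathcal A$, the Jacobian of $\varphi_\omega$ on $\Omega_L$ is at least $3^{-N}/\Lambda^+$. If a pair in $\Omega_L$ has difference $\Delta'$ and its image has difference $\Delta$, then:*

1. *If the pair is steep, so is its image. The sign of the height difference is preserved, and $|\Delta G|\ge|\Delta'G|/\Lambda^+$.*
2. *Otherwise, $\frac12\,3^{-N}|\Delta'\psi|\le|\Delta\psi|\le2\cdot3^{-N}|\Delta'\psi|$.*

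**Proof of Lemma C.4.** By (2), the heights before and after a loop satisfy

$$|G|\le|G'|/4+C_N \tag{10}$$

on the whole sheet. So every sufficiently wide fixed strip is mapped into itself by the inverse branches. On such a strip, (3) holds with $C^1$ error $o(1)$, and $\partial_Gv=O_N(\varepsilon^2)$.

By (5), Lemma B.1 and the choice of $I$, the supremum of $|v|$ on the strip obeys a recursion $x'\le\theta_0x+C$. Here $\theta_0<1$ and $C$ do not depend on $N$. Once $v$ is bounded, the same holds for $|\partial_\psi v|$. The last $k^2$ loops before the base sheet remove the dependence on the initial values, so both quantities are at most $C$.

Equation (6) and Lemma B.1 now improve (10), on any fixed strip, to

$$|G|\le|G'|/8+C_2, \tag{11}$$

with $C_2\ge1$ independent of $N$. Take $L=2C_2$.

For $\omega\in\mathcal A$, the last line of (5) shows that on $\Omega_L$,

$$D\varphi_\omega=\begin{pmatrix}3^{-N}&0\\-\varsigma/\Lambda_{0,N}&1/\Lambda_{0,N}\end{pmatrix}+o(1),\qquad|\varsigma|\le C_3 .$$

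Take $S\ge4C_3$, and integrate along the segment joining the pair. For a steep pair, $\Delta G$ has the sign of $\Delta'G$, and

$$|\Delta G|\ge2|\Delta'G|/\Lambda^+,\qquad S|\Delta\psi|\le2\cdot3^{-N}|\Delta'G| .$$

Since $\Lambda^+<3^N$, item 1 follows. Item 2 and the Jacobian bound follow directly from the matrix. ∎

The next lemma places convergent and divergent runs at overlapping heights.

**Lemma C.5.** *Let $k$ be large. Take a sheet at most $2^k$ loops from the base, or any admissible sheet in the aligned case. Then $\Omega_L$ contains a set $B$ of area at least $e^{-C_Nk^2}$ and a path $\Gamma$ such that:*

1. *The states over $B$ lie in $\mathbf C$, and those over $\Gamma$ lie in $\mathbf D$.*
2. *Each point of $B$ forms a steep pair with both endpoints of $\Gamma$, one above it and one below it.*

**Proof of Lemma C.5.** Apply the resonant loop $K$ times, where the constant $K$ is chosen at the end. We first work on the resulting sheet. The constants below may depend on $N$ but not on $K$.

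*A convergent set.* By Lemma C.1, $\Omega$ contains a fixed closed disc in $\mathbf C\cap\Pi$. For large $k$, its lift to any admissible sheet lies in $\mathbf C$. Pull this disc back through $k^2$ further resonant loops. By Lemma C.2 and (10), the resulting set $B'$ has area at least $e^{-C_Nk^2}$, angles $\psi_*+o(1)$ and heights $|G|\le C_N$.

*A divergent path.* Choose $\psi_D>\psi_*$ in the interior of $I$ such that $2\sin2\psi_j=-1$ at some time $j$. Such angles are dense, and the derivative of this expression is nonzero there.

Let $L_1$ be a large constant. By the implicit function theorem, there is a path $\Gamma'$ with angles $\psi_D+o(1)$ and heights running over $[-K^2,-L_1]$, on which $R_1=-1$ at time $j$.

Restart the clock at time $j+1$, and put $Q=A-V_1$. By (2),

$$|Q_0|\le C_N\varepsilon^2,\qquad-g_0\ge(L_1-C_N)\varepsilon^2,\qquad|V_{i,0}|\le C_N\varepsilon\quad(i\ge2).$$

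Fix a small $\kappa>0$. While $|g|,|Q|\le\kappa$, both $R_1$ and $|A|^2$ equal $2+O(\kappa)$. Hence $\|\mathrm{Id}-\lambda_iAA^\top\|\le1$ and $|V_{i,t}|\le C_N\varepsilon(1+t)$ for $i\ge2$. Equation (2) gives

$$-g_{t+1}\ge4.5(-g_t)-C_N\varepsilon^2(1+t)^2,\qquad|Q_{t+1}|\le3.5|Q_t|+C_N\varepsilon^2(1+t)^2 .$$

For $L_1$ large, it follows that $-g_t\ge4.5^t\varepsilon^2$ and $|Q_t|\le C_N3.5^t\varepsilon^2$. Within $O(\log1/\varepsilon)$ steps, the orbit therefore reaches $-g\in(\kappa,6\kappa]$, while $Q$, $Y$ and the $V_i$ with $i\ge2$ are all $o(1)$. By Lemma C.1, this state is within $o(1)$ of a fixed compact subset of $\mathbf D$. So all states over $\Gamma'$ lie in $\mathbf D$.

*The shear.* Let $B$ and $\Gamma$ be the pullbacks of $B'$ and $\Gamma'$ through the $K$ loops. By (11), they lie in $\Omega_L$ when $K$ is large. Put $T=4K$. Compare a point of $\Gamma$, with final height $G'$, to any point of $B$. Proposition 5.1 gives

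$$3^T\Delta G=c\,G'+J(b)T(\psi_D-\psi_*)+O_N(1),\qquad3^T|\Delta\psi|\le|I|+o(1).$$

At $G'=-L_1$, the first expression is at least a positive multiple of $K$. At $G'=-K^2$, it is at most a negative multiple of $K^2$. A sufficiently large fixed $K$ gives item 2. ∎

## D Proofs of the Main Results

For a word $\mathbf w=\omega_1\cdots\omega_\ell\in\mathcal A^\ell$, let $\varphi_{\mathbf w}=\varphi_{\omega_1}\circ\dots\circ\varphi_{\omega_\ell}$. Each factor is taken on the sheet produced by the preceding letters. We call $\varphi_{\mathbf w}(\Omega_L)$ a *cylinder* of depth $\ell$.

On any admissible sheet, the sets $\varphi_\omega(\Omega_L)$ with $\omega\in\mathcal A$ are separated in angle by at least $3^{-N}$. So distinct cylinders of the same depth are disjoint.

### D.1 Box Dimension

**Proof of Theorem 5.2.** Let $\ell\le2^k$ and $\mathbf w\in\mathcal A^\ell$. Take $B_{\mathbf w}$ and $\Gamma_{\mathbf w}$ from Lemma C.5 on the final sheet, and let $\xi\in B_{\mathbf w}$.

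By Lemma C.4(1), the path $\varphi_{\mathbf w}(\Gamma_{\mathbf w})$ has one endpoint above $\varphi_{\mathbf w}(\xi)$ and one below it. Hence some $\xi'\in\Gamma_{\mathbf w}$ has an image at exactly the same height as $\varphi_{\mathbf w}(\xi)$.

The pair $\xi,\xi'$ is not steep at any intermediate stage, since steepness would persist to the base sheet. By Lemma C.4(2), its images are at distance at most $|I|(2\cdot3^{-N})^\ell$.

Thus every point of $\iota(\varphi_{\mathbf w}(B_{\mathbf w}))$ lies in $\mathcal C$, within distance $C_N(2\cdot3^{-N})^\ell$ of $\mathcal D$. These sets are disjoint. By the Jacobian bounds, their total area is at least

$$e^{-C_Nk^2}\big(|\mathcal A|\,3^{-N}/\Lambda^+\big)^\ell\ \ge\ e^{-C_Nk^2}\big(c_0e^{-N(\chi+\gamma)}\big)^\ell. \tag{12}$$

Given $\delta$, take the least $\ell$ with $C_N(2\cdot3^{-N})^\ell\le\delta$, and the least even $k$ with $2^k\ge\ell$. Then $k^2=o(\ell)$, so the right side of (12) equals $\delta^{\,r+o(1)}$, where

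$$r=\frac{N(\chi+\gamma)-\log c_0}{N\log3-\log2}.$$

Choosing $\gamma$ small and $N$ large gives $r<2-D$. This proves (4).

A segment from $\mathcal C$ to $\mathcal D$ meets $\partial\mathcal T$. Apply (4) to a smaller neighborhood of $\eta^*$. The $\delta$-neighborhood of $\partial\mathcal T\cap U$ then has area at least $\delta^{2-D}$. Covering $\partial\mathcal T\cap U$ therefore takes at least $c\,\delta^{-D}$ squares of side $\delta$. ∎

### D.2 Hausdorff Dimension

**Lemma D.1.** *Fix $\kappa>0$. The following holds for all large $N$ and then all large $k$. On an admissible sheet, let $\mathcal Q\subset\Omega_L$ be a set whose pairs satisfy $|\Delta G|\le S|\Delta\psi|+1/N$. Then $\mathcal Q$ meets $\varphi_\omega(\Omega_L)$ for at most $\kappa3^N$ loops $\omega\in\mathcal A$.*

**Proof of Lemma D.1.** Suppose not. There are then counterexamples with $N\to\infty$. In each we may take $k$ so large that all $o(1)$ errors over $N$ steps are below $1/N$.

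Each $\mathcal Q$ lies within $1/N$ of the graph of the $S$-Lipschitz function

$$\psi\mapsto\inf_{(\psi',G')\in\mathcal Q}\big(G'+S|\psi-\psi'|\big).$$

By Lemma C.4, the functions $v(\psi,0)$ are also uniformly bounded and Lipschitz. Along a subsequence, these functions and $b$ converge. The limit is a Lipschitz curve over $I$, with $J(b)>0$.

Let $E_N$ be the union of the intervals of the counted loops. It has measure at least $\kappa|I|$, and so does $\limsup E_N$.

If $\psi\in E_N$, then $\mathcal Q$ has a point with angle $\psi+O(1/N)$ that follows a loop of $\mathcal A$ into $\Omega_L$. Its orbit under (3) has $|G_N|\le L+1$. By (6) and Lemma B.1,

$$|G_t|/\Lambda_{0,t}\le C2^{-t}\qquad(t\le N).$$

Pass to the limit for each fixed $t$. The limit curve is then tempered over all of $\limsup E_N$. This contradicts Lemma B.2. ∎

**Proof of Theorem 5.3.** In the aligned case, (12) holds for all $\ell$ with one fixed $k$. This proves (4) in the compact set $\iota(\Omega)$.

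For the Hausdorff bound, put $\kappa=c_0(c_0/4)^{10}$. Fix $N$ and $k$ as in Lemma D.1. Since $2.7^{1.1}<3$, we may also assume $(2.7^{1.1}/3)^N\le1/N$.

The cylinders shrink to a Cantor set $\mathcal K$. Every cylinder contains convergent and divergent points by Lemma C.5. Hence $\iota(\mathcal K)\subset\mathcal B\cap U$. Let $\mathbb P$ be the probability measure on $\mathcal K$ that gives each cylinder of depth $\ell$ the mass $|\mathcal A|^{-\ell}$.

Use the norm $\max(S|\Delta\psi|,|\Delta G|)$. By Lemma C.4, each $\varphi_\omega$ shrinks distances by a factor of at most $2\cdot3^N$. A set $O$ of diameter less than $(2\cdot3^N)^{-\ell}$ therefore meets at most one cylinder of depth $\ell$.

Let $\mathbf w$ have length at most $1.1\ell$. By Lemma C.4(1), every steep pair in $\Omega_L\cap\varphi_{\mathbf w}^{-1}(O)$ satisfies

$$|\Delta G|\le(\Lambda^+)^{1.1\ell}(2\cdot3^N)^{-\ell}\le1/N .$$

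So Lemma D.1 applies to this set, and $O$ meets at most $\kappa3^N$ children of the cylinder of $\mathbf w$. Using this at $\lfloor\ell/10\rfloor$ consecutive depths, starting from $\ell$, gives

$$\mathbb P(O)\le(c_03^N)^{-\ell}(\kappa/c_0)^{\lfloor\ell/10\rfloor}\le C(4\cdot3^N)^{-\ell}.$$

Thus $\mathbb P(O)\le C_N(\operatorname{diam}O)^{s}$ for all small sets $O$, where

$$s=\frac{\log(4\cdot3^N)}{\log(2\cdot3^N)}>1 .$$

Summing over any fine cover of $\mathcal K$ shows that $\dim_H\mathcal K\ge s$. The embedding $\iota$ is bi-Lipschitz, so $\dim_H(\mathcal B\cap U)\ge s>1$. ∎

### D.3 The Dichotomy

**Proof of Corollary 5.4.** Choose the eigenbasis so that $\beta$ has at most one nonzero coordinate in each eigenspace. Since $W^0=0$, the rows with $\beta_i=0$ remain zero and can be deleted. The remaining eigenvalues are distinct. Exactly one remains if and only if $X^\top y$ is an eigenvector.

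If at least two remain, the reduced problem satisfies Assumption 3.2 and is aligned. Theorem 5.3 gives item 2.

If one remains, normalize it to $1$ and drop the index. Then $m=0$, and with $P=|A|^2+|V|^2$,

$$g_0=4-Y^2-|A_0|^2,\qquad g^+=(1+YR+R^2)g,\qquad R^+=R\big(1-P+R(R+Y)\big).$$

Suppose $g_0>0$. Then $|Y|<2$, so $g$ stays positive. Hence $P<4+YR\le4+|Y|P/2$, and the orbit is bounded. This shows $\mathcal D\subset\{g_0\le0\}$.

Now suppose the orbit converges to a global minimizer, with $R_t\ne0$ for all $t$. The $R$-equation forces $P\le2$ in the limit. Then $|Y|\le1$ and the limit of $g$ is positive, so $g_0>0$.

Each ratio $R_t/Y$ is a polynomial in $(\eta_1,\eta_2)$ that equals $-1$ at the origin. The rates with some $R_t=0$ therefore form a null set. Since $\mathcal C$ is open, it follows that $\mathcal C\subset\{g_0\ge0\}$.

Thus $\mathcal B\subset\{g_0=0\}$, which is the stated conic in the original units. ∎
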